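\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mW}{\mathbb{W}_2}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\Tail}{Tail}
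\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title[An entropy criterion for averaging of nonlinear filters]{An entropy criterion for long-time averaging of nonlinear filters in dissipative multiscale McKean-Vlasov systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear filtering over long times for a multiscale McKean-Vlasov system whose fast part consists of a diffusion and an arbitrary autonomous ergodic flow. The coefficients are Lipschitz and jointly dissipative, the slow diffusion matrix is bounded and uniformly elliptic, and the sensors are bounded and Lipschitz with independent white noise. First, we prove that the averaged filter approximates the optimal filter uniformly in time, for every sensor, if and only if the flow is a Kolmogorov flow. Then, for any flow and under an identifiability condition, we find the correct long-run reduced filter: the sensor has to be conditioned on the Pinsker factor instead of being averaged. Finally, we characterize by rate-distortion functions the growing horizons on which the averaged filter is accurate in time average for every sensor. These horizons are $o(\log(1/\e))$ for horocycle flows of compact hyperbolic surfaces, and $o(\e^{-p})$, with any prescribed $p>0$, for suitable Gaussian flows.
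\end{abstract}

\maketitle

\section{Introduction}

Let $(S_u)_{u\in\R}$ be a jointly measurable, measure preserving, ergodic flow on a standard probability space $(\Theta,\fm)$. Let $\theta$ have law $\fm$, and let $B,W,V$ be two-sided standard Brownian motions of dimensions $n,m,l$. We assume that $\theta,B,W,V$ are independent. For $0<\e\le1$ put $\theta^\e_t=S_{t/\e}\theta$. We study the following system on $\R^n\times\R^m$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,\mu^\e_t,Z^\e_t,\theta^\e_t)\dif t+\sigma_1(X^\e_t,\mu^\e_t,Z^\e_t,\theta^\e_t)\dif B_t,\\
\dif Z^\e_t&=\tfrac1\e b_2(X^\e_t,\mu^\e_t,Z^\e_t,\theta^\e_t)\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,\mu^\e_t,Z^\e_t,\theta^\e_t)\dif W_t,\\
X^\e_0&=x_0,\qquad Z^\e_0=z_0.
\end{aligned}\right.
\end{equation}
Here $\mu^\e_t$ is either the law $\sL(X^\e_t)$ or the conditional law $\sL(X^\e_t|\theta)$. Everything below holds for both choices. The slow part is $X^\e$ and the fast part is $(Z^\e,\theta^\e)$.

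When $\Theta$ is a single point, \eqref{sys} is a multiscale McKean-Vlasov system of the usual kind. Its slow part converges to the solution of an average equation. This principle goes back to Khasminskii \cite{Kh}. See \cite{RSX,AO} for distribution dependent coefficients and \cite{XZ} for approximations which are uniform in time.

The system is observed through
\begin{equation}\label{obs}
Y^\e_t=V_t+\int_0^tH_r\,\dif r,\qquad H_r:=h(X^\e_r,\mu^\e_r,Z^\e_r,\theta^\e_r).
\end{equation}
The optimal filter is the conditional law of $X^\e_t$ given the observations up to time $t$. One wants to replace it by the averaged filter, which is the filter of the average equation fed with the data $Y^\e$. On a fixed time interval this has been justified for fast Markov processes in \cite{Ku,KLS,INPY,BNP}, and for McKean-Vlasov systems by Qiao and Wei \cite{QW0,QW}. But filters are run indefinitely. Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} asked for conditions under which the approximation does not deteriorate with time, and suggested the use of filter stability.

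We show that stability of the slow dynamics does not settle this question, and that the missing condition concerns the entropy of the fast dynamics. We work under the Lipschitz, ellipticity and dissipativity assumptions of Subsection \ref{ass}, with bounded sensors. There are three results.

$\bullet$ The averaged filter is asymptotically optimal uniformly in time, for every sensor, if and only if $S$ is a Kolmogorov flow (Theorem \ref{thK}). No Markov property and no mixing rate is required of $S$.

$\bullet$ For an arbitrary ergodic flow, under an identifiability condition, the optimal filter is approximated in the long run by another $n$-dimensional filter. Its signal equation is averaged, but its sensor is only conditioned on the Pinsker factor, the largest factor of zero entropy (Theorem \ref{thP}).

$\bullet$ Let $T_\e\to\infty$. The averaged filter is asymptotically optimal in time average over $[0,T_\e]$, for every sensor, if and only if the rate-distortion functions of $S$ over the fast time $T_\e/\e$ are of larger order than $T_\e$ (Theorem \ref{thR}).

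The mechanism is the following. The observer receives $O(\e)$ nats per unit of fast time. This is too little to follow any part of the fast motion which produces entropy. A part with zero entropy, however, can eventually be learned, however fast it moves and however well it mixes. It then acts as a known carrier wave, and the observer can read information about $X^\e$ which averaging discards.

Let us compare these results with earlier work. Our starting point is \cite{QW}, where the fast part is a dissipative diffusion which sees the slow part only through its law, and the horizon is fixed. Being nearly autonomous, such a fast part invites the use of ergodic theory. The closest ideas known to us come from there and from information theory. Furstenberg \cite{Fu} connected filtering with disjointness, including the disjointness of Kolmogorov systems from systems of zero entropy. Pinsker and Prelov computed weak-signal information rates for signals of completely positive entropy \cite{PP1}, and showed that signals of zero entropy can be filtered without error \cite{PP2}. These works have no slow variable. Our Proposition \ref{entropy} is a quantitative form of that disjointness. Combining finite-window approximation with filter stability is a familiar strategy \cite{BK}. Lemma \ref{stab} is a variant, uniform in the sensor, of van Handel's stability theorem \cite{vH}, and it borrows his use of nondegeneracy. The growth condition in Theorem \ref{thR} is related to slow entropy \cite{KT,Fe}.

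There are two reasons for allowing a general flow. Averaged filters are applied to chaotic systems \cite{LNPY}, whose fast part need not be an elliptic diffusion. Moreover, a fast equation which depends on its own law, a case excluded in \cite{QW}, can have a law which never settles down \cite{Sc}. Example \ref{exMV} shows that any smooth flow on a compact manifold arises in this way.

Section \ref{pre} contains notations, facts about entropy and the assumptions. The results are stated in Section \ref{main} and proved in Sections \ref{pf1} and \ref{pf2}. Examples are given in Section \ref{exs}, and the stability lemma is proved in Section \ref{app}.

The letter $C$ denotes positive constants which may vary between formulas and do not depend on $\e$ or on time.

\section{Preliminary}\label{pre}

\subsection{Notations}

Let $\mathcal P_2$ be the space of probability measures on $\R^n$ with $\|\mu\|^2:=\int|x|^2\mu(\dif x)<\infty$, with the Wasserstein distance $\mW$. Let $\BL$ be the set of Lipschitz functions $\phi:\R^n\to[-1,1]$. Norms in $L^p(\fm)$ are written $\|\cdot\|_p$.

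For an interval $J$, we write $Y_J$ for the increments of a process $Y$ on $J$. Let $\sY_t$ be generated by $Y^\e_{[0,t]}$, and let $\sF_t$ be generated by $\theta$ and the increments of $B,W,V$ on $(-\infty,t]$. We identify $\sigma$-fields on $\Theta$ with their preimages under $\theta$. All $\sigma$-fields are completed and processes are taken jointly measurable. Conditional expectations which depend on a parameter are computed from regular conditional laws, so they inherit bounds and Lipschitz constants. For a bounded process $G$ put
$$
\Lambda_{s,t}(G):=\exp\Big\{\int_s^t\langle G_r,\dif Y^\e_r\rangle-\frac12\int_s^t|G_r|^2\dif r\Big\}.
$$

The next seminorm measures how well someone who knows a $\sigma$-field can correlate with a process.

\begin{definition}
For a bounded process $G$, an interval $J$ and a $\sigma$-field $\sG$, set
$$
[G]_{\sG,J}:=\sup_a\E\Big|\int_J\langle G_r,a_r\rangle\dif r\Big|.
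$$
The supremum is over processes with $|a|\le1$ which are measurable with respect to $\sG\vee\sigma(U)$, where $U$ is a uniform random variable independent of everything else.
\end{definition}

This seminorm increases with $\sG$ and $J$, and is at most $\int_J\E|G_r|\dif r$.

\subsection{Entropy and the Pinsker factor}

We write $\Ent$ for Shannon entropy, $\mathsf I$ for mutual information and $\mathsf D$ for relative entropy. The variational inequality
\begin{equation}\label{DV}
\E_PF\le\mathsf D(P|Q)+\log\E_Qe^F
\end{equation}
implies that
\begin{equation}\label{DV2}
\lambda\,\E_PF\le\mathsf D(P|Q)+e^\lambda\E_QF,\qquad 0\le F\le1,\quad\lambda>0.
\end{equation}
Let $G,G'$ be bounded processes with $(\theta,G,G')$ independent of $V$, and let $\dif Y=G\dif t+\dif V$, $\dif Y'=G'\dif t+\dif V$. The Cameron-Martin formula and convexity give
\begin{equation}\label{CM}
\mathsf D\big(\sL(\theta,Y_J)\big|\sL(\theta,Y'_J)\big)\le\frac12\int_J\E|G_r-G'_r|^2\dif r,\qquad
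\mathsf I(\theta;Y_J)\le\frac12\int_J\E|G_r|^2\dif r.
\end{equation}

Let $\Sigma$ be an invertible measure preserving map of a standard probability space, and let $\alpha$ be a function with finitely many values. Its entropy rate and its tail are
\begin{align*}
\ent(\Sigma,\alpha)&:=\lim_{k\to\infty}\tfrac1k\Ent(\alpha\circ\Sigma,\dots,\alpha\circ\Sigma^k)=\Ent(\alpha\,|\,\alpha\circ\Sigma^{-j},\,j\ge1),\\
\Tail(\alpha)&:=\textstyle\bigcap_{q}\sigma(\alpha\circ\Sigma^{-j},\,j\ge q).
\end{align*}
The Pinsker $\sigma$-field $\Pi(\Sigma)$ is characterized by the property that $\alpha$ is $\Pi(\Sigma)$-measurable exactly when $\ent(\Sigma,\alpha)=0$. We use the following classical facts (see \cite{Ro} and \cite[Chapter 18]{Gl}):
$$
\Pi(\Sigma^q)=\Pi(\Sigma)\ \ (q\ge1),\qquad\Tail(\alpha)\subset\Pi(\Sigma),\qquad\ent(\Sigma,\alpha)\le\Ent(\alpha|\Pi(\Sigma)),
$$
and taking the product with a Bernoulli shift does not change the Pinsker $\sigma$-field. Since $\Ent(\alpha|\alpha\circ\Sigma^{-j},j\ge q)\le\ent(\Sigma^q,\alpha)$, these facts yield
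\begin{equation}\label{RS}
\lim_{q\to\infty}\ent(\Sigma^q,\alpha)=\Ent(\alpha|\Tail(\alpha))=\Ent(\alpha|\Pi(\Sigma)).
\end{equation}
In particular $\alpha$ has the same conditional law given $\Tail(\alpha)$ as given $\Pi(\Sigma)$.

\begin{definition}
The Pinsker factor of the flow is $\Pi:=\Pi(S_1)$. The flow is a \emph{Kolmogorov flow} if $\Pi$ is trivial. This includes the case where $\Theta$ is a point.
\end{definition}

Every $S_u$ commutes with $S_1$ and therefore preserves $\Pi$.

\begin{definition}
For a bounded $f:\Theta\to\R$ with mean zero and $L,\eta>0$, set
$$
\mathsf R_f(L,\eta):=\inf\Big\{\mathsf I(\theta;N):\ \frac1L\int_0^L\E\big|\E[f(S_u\theta)|N]\big|^2\dif u\ge\eta\Big\}.
$$
The infimum is over random elements $N$ of standard Borel spaces, jointly distributed with $\theta$, and $\inf\emptyset=\infty$.
\end{definition}

This is Shannon's rate-distortion function for the path $(f(S_u\theta))_{0\le u\le L}$, at mean square distortion $\|f\|_2^2-\eta$ per unit time. It depends only on the flow.

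\subsection{Assumptions}\label{ass}

We write $e$ for a generic point of $\Theta$. The symbol $\Delta$ in front of a variable or coefficient denotes the difference of its values at $(x,\mu,z,e)$ and $(x',\mu',z',e)$.

\medskip\noindent$(\mathbf H_1)$ The maps $b_1,\sigma_1,b_2,\sigma_2$ are Borel, Lipschitz in $(x,\mu,z)$ uniformly in $e$, and bounded in $e$ at $(0,\delta_0,0)$.

\medskip\noindent$(\mathbf H_2)$ There is $\lambda_0>0$ with $\lambda_0I\le\sigma_1\sigma_1^*\le\lambda_0^{-1}I$.

\medskip\noindent$(\mathbf H_3)$ There are $c>0$ and $\beta_1>\beta_2\ge0$ such that
\begin{multline*}
2\langle\Delta x,\Delta b_1\rangle+\|\Delta\sigma_1\|^2+c\big(2\langle\Delta z,\Delta b_2\rangle+3\|\Delta\sigma_2\|^2\big)\\
\le-\beta_1(|\Delta x|^2+|\Delta z|^2)+\beta_2\mW(\mu,\mu')^2 .
\end{multline*}

A \emph{sensor} is a bounded Borel map $h(x,\mu,z,e)$ with values in some $\R^l$, $l\ge1$, which is Lipschitz in $(x,\mu,z)$ uniformly in $e$. We let $K>0$ be a bound for $|h|$.

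\begin{remark}
By $(\mathbf H_1)$ and Picard iteration, \eqref{sys} has a unique strong solution. Taking $x=x'$ and $\mu=\mu'$ in $(\mathbf H_3)$, and then using $(\mathbf H_1)$ and Young's inequality, we get for arbitrary arguments
\begin{equation}\label{fastdiss}
2\langle\Delta z,\Delta b_2\rangle+\|\Delta\sigma_2\|^2\le-\beta|\Delta z|^2+C\big(|\Delta x|^2+\mW(\mu,\mu')^2\big),\qquad\beta:=\frac{\beta_1}{2c}.
\end{equation}
\end{remark}

\section{Main results}\label{main}

\subsection{The average principle}

Fix $(x,\mu,e)$ and let $w$ be a two-sided Brownian path in $\R^m$. Consider the frozen equation
$$
\dif\zeta_u=b_2(x,\mu,\zeta_u,S_ue)\dif u+\sigma_2(x,\mu,\zeta_u,S_ue)\dif w_u .
$$
By \eqref{fastdiss}, its solutions started from $0$ at time $-r$ converge in $L^2$ as $r\to\infty$. The limit is a solution of the form $\zeta_u=\zeta(x,\mu,\hat S_u(e,w))$, where
$$
\hat S_u(e,w):=(S_ue,\,w_{u+\cdot}-w_u).
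$$
The function $\zeta$ depends only on the past of $w$. Again by \eqref{fastdiss}, it is Lipschitz in $(x,\mu)$ with values in $L^2(\dif w)$, uniformly in $e$. The flow $\hat S$ is ergodic, because the Wiener shift is mixing.

For $\psi\in\{b_1,\sigma_1,h\}$ put $\psi^\circ(x,\mu,e,w):=\psi(x,\mu,\zeta(x,\mu,e,w),e)$. With $\dif w$ denoting Wiener measure, set
\begin{gather*}
\bar b:=\iint b_1^\circ\,\dif w\,\dif\fm,\qquad
\bar\sigma:=\Big(\iint\sigma_1^\circ\sigma_1^{\circ*}\,\dif w\,\dif\fm\Big)^{1/2},\\
\hat h(x,\mu,e):=\int h^\circ(x,\mu,e,w)\,\dif w .
\end{gather*}
These functions are Lipschitz in $(x,\mu)$, where for $\bar\sigma$ we use $(\mathbf H_2)$. The average equation is
\begin{equation}\label{av}
\dif\bar X_t=\bar b(\bar X_t,\bar\mu_t)\dif t+\bar\sigma(\bar X_t,\bar\mu_t)\dif B_t,\qquad\bar\mu_t=\sL(\bar X_t),\quad\bar X_0=x_0 .
\end{equation}

\begin{theorem}\label{thA}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. Then $\bar\mu_t$ converges in $\mathcal P_2$ to a limit $\bar\mu_\infty$ as $t\to\infty$, and
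$$
\lim_{\e\to0}\sup_{t\ge0}\E\,\mW\big(\sL(X^\e_t|\theta),\bar\mu_t\big)^2=0 .
$$
\end{theorem}

Thus ergodicity of $S$ is enough to average the signal for all times. It is not enough to average the filter.

\subsection{Convergence for nonlinear filtering}

The optimal filter is $\pi^\e_t:=\sL(X^\e_t|\sY_t)$. Keep the curve $\bar\mu$ fixed in \eqref{av}, and let $\bar P_{s,\nu}$ be the law of the resulting diffusion started at time $s$ with law $\nu$. For a bounded function $g(r,x)$ set
\begin{equation}\label{Phi}
\Phi^g_{s,t}(\nu)(\phi):=\frac{\int\phi(\xi_t)\Lambda_{s,t}(g(\cdot,\xi_\cdot))\,\bar P_{s,\nu}(\dif\xi)}{\int\Lambda_{s,t}(g(\cdot,\xi_\cdot))\,\bar P_{s,\nu}(\dif\xi)} .
\end{equation}
This is the Kallianpur-Striebel formula for the averaged signal with sensor $g$, evaluated on the data $Y^\e$. The Markov property gives $\Phi^g_{0,t}=\Phi^g_{s,t}\circ\Phi^g_{0,s}$. Put
$$
\bar h(x,\mu):=\int\hat h(x,\mu,e)\,\fm(\dif e),\qquad h^\Pi(x,\mu,\cdot):=\E_\fm[\hat h(x,\mu,\cdot)|\Pi].
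$$
The \emph{averaged filter} $\bar\pi^\e_t$ is $\Phi^g_{0,t}(\delta_{x_0})$ with $g(r,x)=\bar h(x,\bar\mu_r)$. The \emph{Pinsker filter} $\bar\pi^{\e,\Pi}_t$ is $\Phi^g_{0,t}(\delta_{x_0})$ with $g(r,x)=h^\Pi(x,\bar\mu_r,\theta^\e_r)$. The error of the averaged filter is
$$
\mathcal E^\e_t(\phi):=\E|\pi^\e_t(\phi)-\bar\pi^\e_t(\phi)| .
$$

\begin{theorem}\label{thK}
Fix any coefficients satisfying $(\mathbf H_1)$--$(\mathbf H_3)$.

(i) If $S$ is a Kolmogorov flow, then for every sensor and every $\phi\in\BL$,
\begin{equation}\label{unif}
\lim_{\e\to0}\sup_{t\ge0}\mathcal E^\e_t(\phi)=0 .
\end{equation}

(ii) If $S$ is not a Kolmogorov flow, there are a sensor with values in $\R^2$ and $\phi\in\BL$ such that
$$
\liminf_{\e\to0}\liminf_{T\to\infty}\frac1T\int_0^T\mathcal E^\e_t(\phi)\dif t>0 .
$$
\end{theorem}

The next theorem says what replaces the averaged filter. Let
$$
M(e):=\int h^\Pi(x,\bar\mu_\infty,e)\,\bar\mu_\infty(\dif x),\qquad\sI:=\sigma(M\circ S_u,\ u\in\R).
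$$
We call the sensor \emph{identifying} if $h^\Pi(x,\bar\mu_\infty,\cdot)$ is $\sI$-measurable for every $x$. This holds if $\sI=\Pi$, and also if $h=g(x)f(e)$ with $g>0$.

\begin{theorem}\label{thP}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. Let $h$ be a sensor and $\phi\in\BL$.

(i) The Pinsker filter is asymptotically optimal for an observer who knows $\Pi$:
$$
\lim_{\e\to0}\sup_{t\ge0}\E\big|\E[\phi(X^\e_t)|\sY_t\vee\Pi]-\bar\pi^{\e,\Pi}_t(\phi)\big|=0 .
$$
In particular, \eqref{unif} holds whenever $h^\Pi=\bar h$.

(ii) If $h$ is identifying, this knowledge is not needed in the long run:
$$
\lim_{\e\to0}\limsup_{t\to\infty}\E\big|\pi^\e_t(\phi)-\bar\pi^{\e,\Pi}_t(\phi)\big|=0 .
$$
\end{theorem}

The last theorem determines how long the averaged filter can be used.

\begin{theorem}\label{thR}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$ and let $T_\e\to\infty$ as $\e\to0$. The following are equivalent.

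(a) For every sensor and every $\phi\in\BL$, $\displaystyle\lim_{\e\to0}\frac1{T_\e}\int_0^{T_\e}\mathcal E^\e_t(\phi)\dif t=0$.

(b) For every bounded $f$ with mean zero and every $\eta>0$, $\displaystyle\lim_{\e\to0}\frac{\mathsf R_f(T_\e/\e,\eta)}{T_\e}=\infty$.
\end{theorem}

\begin{remark}
(i) By Theorem \ref{thA}, $\mu^\e_t$ is close to the deterministic measure $\bar\mu_t$. This is why we only test functions of $x$, whereas \cite{QW} tests functions of $(x,\mu)$.

(ii) The hypothesis of Theorem \ref{thP}(ii) cannot be omitted. Let $S$ rotate the circle, let $X$ be a centered Ornstein-Uhlenbeck process with $x_0=0$, and let $h=\tanh(x)\cos e$. The symmetry $(X,\theta)\mapsto(-X,\theta+\pi)$ gives $\pi^\e_t(\tanh)=0$. The Pinsker filter equals $\sL(X_t|\sY_t,\theta)$. Its value at $\tanh$ does not tend to zero, because $\int_{t-1}^t\cos\theta^\e_r\,\dif Y^\e_r$ stays correlated with $\tanh X_t$.

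(iii) The flow receives no feedback from $X^\e$, and $(\mathbf H_3)$ excludes metastable slow dynamics. We do not remove these restrictions, and we claim no rate of convergence.
\end{remark}

From now on $(\mathbf H_1)$--$(\mathbf H_3)$ are in force. We often drop the index $\e$ from $X,Z,Y,\mu$ and the filters.

\section{Proof of Theorem \ref{thA}}\label{pf1}

We first construct a stationary solution of \eqref{sys}. We then prove Theorem \ref{thA} together with a coupling needed later, and finally collect estimates for \eqref{av}.

\subsection{Some estimates for the system \eqref{sys}}

\begin{lemma}\label{mom}
We have $\E|X_t|^4+\E|Z_t|^2\le C$, and $\E|X_t-X_s|^2\le C|t-s|$ for $|t-s|\le1$. The equations in \eqref{sys} have a solution $(X^*,Z^*)$ on $\R$ whose value at time $t$ is a fixed function of $(\theta,B,W)$ shifted by $t$. If $H^*$ is the corresponding process in \eqref{obs}, then for some $\gamma>0$ independent of $\e$,
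\begin{equation}\label{stat}
\E|X_t-X^*_t|^2+\int_t^\infty\E|H_r-H^*_r|^2\dif r\le Ce^{-\gamma t},\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Compare with $(0,\delta_0,0)$ in $(\mathbf H_3)$. For some $\beta_1'>\beta_2'>0$,
$$
2\langle x,b_1\rangle+\|\sigma_1\|^2+c\big(2\langle z,b_2\rangle+3\|\sigma_2\|^2\big)\le-\beta_1'(|x|^2+|z|^2)+\beta_2'\|\mu\|^2+C .
$$
Apply It\^o's formula to $G=|X|^2+c\e|Z|^2$. Take expectations, conditionally on $\theta$ if $\mu$ is the conditional law. This gives $\|\mu_t\|\le C$ a.s. The quadratic variation of $G$ has density at most $CG+4cG\|\sigma_2\|^2$. Hence the drift of $G^2$ is at most $-\gamma G^2+C$, and $\E|X_t|^4\le C$. Then \eqref{fastdiss} gives $\E|Z_t|^2\le C$, and the increment bound follows.

For two solutions driven by the same $(\theta,B,W)$, $(\mathbf H_3)$ gives
$$
\frac{\dif}{\dif t}\E\big(|\Delta X|^2+c\e|\Delta Z|^2\big)\le-(\beta_1-\beta_2)\E\big(|\Delta X|^2+|\Delta Z|^2\big).
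$$
So the solutions started from $(x_0,z_0)$ at time $-r$ converge in $L^2$ as $r\to\infty$. Their limit is $(X^*,Z^*)$. The same inequality, and its integral over $[t,\infty)$, give \eqref{stat}.
\end{proof}

We define the stationary observation on $\R$ by $\dif Y^*=H^*\dif t+\dif V$.

\subsection{A coupling with the average equation}

\begin{proposition}\label{coup}
Fix $\tau\in\mathbb N$ and a sensor. For all $\e$ and $s\ge0$ there is a process $\xi$ on $J=[s,s+\tau]$ with the following properties. It is a function of $\theta,B,W$ and of additional independent variables. Its conditional law given $\sF_s$ is $\bar P_{s,\delta_{X_s}}$. Moreover,
$$
\lim_{\e\to0}\sup_{s\ge0}\Big(\sup_{r\in J}\E|X_r-\xi_r|^2+\big[H-\hat h(\xi,\bar\mu,\theta^\e)\big]_{\sF_s,J}\Big)=0 .
$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thA} and Proposition \ref{coup}]
Put
$$
\omega(r):=\sup_{0\le u\le r}\E\,\mW(\sL(X_u|\theta),\bar\mu_u)^2,\qquad\vartheta_r:=\hat S_{r/\e}(\theta,\e^{-1/2}W_{\e\cdot}).
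$$
By convexity, $\E\,\mW(\mu_r,\bar\mu_r)^2\le\omega(r)$ for both choices of $\mu$. In Steps 1 and 2 we suppose that $\{\bar\mu_r,r\in J\}$ lies in a given compact set $\mathcal Q\subset\mathcal P_2$, and constants may depend on $\mathcal Q$ and $\tau$. Fix $\delta$ with $1/\delta\in\mathbb N$ and put $t_j=s+j\delta$. Terms $o(1)$ tend to zero with $\e$, for fixed $\delta$, uniformly in $s$.

{\bf Step 1.} We freeze the slow arguments, as in \cite{Kh}.

Let $y_j$ be a nearest point to $X_{t_j}$ in a fixed finite $\delta$-net of the ball $\{|x|\le1/\delta\}$, and let $y_j=0$ if $X_{t_j}$ is outside this ball. By Lemma \ref{mom}, $\E|X_{t_j}-y_j|^2\le C\delta^2$. Let $\nu_j$ be a nearest point to $\bar\mu_{t_j}$ in a fixed finite $\delta$-net of $\mathcal Q$. Then $\kappa_j:=(y_j,\nu_j)$ is $\sF_{t_j}$-measurable and takes values in a finite set $\Gamma_\delta$.

On $[t_j,t_{j+1}]$ the process $\zeta(\kappa_j,\vartheta_r)$ solves the fast equation with $(X,\mu)$ replaced by $\kappa_j$. So It\^o's formula and \eqref{fastdiss} give, on this interval,
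\begin{multline}\label{freeze}
\E\big(|X_r-y_j|^2+\mW(\mu_r,\nu_j)^2+|Z_r-\zeta(\kappa_j,\vartheta_r)|^2\big)\\
\le C(\delta+\omega(r))+C_\delta e^{-\beta(r-t_j)/\e}.
\end{multline}

{\bf Step 2.} We construct $\xi$. Set
$$
d_j:=\frac1\delta\int_{t_j}^{t_{j+1}}b_1^\circ(\kappa_j,\vartheta_r)\dif r,\qquad
A_j:=\frac1\delta\int_{t_j}^{t_{j+1}}\sigma_1^\circ\sigma_1^{\circ*}(\kappa_j,\vartheta_r)\dif r .
$$
The mean ergodic theorem, applied at each point of $\Gamma_\delta$, and $(\mathbf H_2)$ give
\begin{equation}\label{erg}
\E|d_j-\bar b(\kappa_j)|^2+\E\|A_j^{1/2}-\bar\sigma(\kappa_j)\|^2=o(1).
\end{equation}
Given $\sF_{t_j}\vee\sigma(W)$, the vector $A_j^{-1/2}\int_{t_j}^{t_{j+1}}\sigma_1^\circ(\kappa_j,\vartheta_r)\dif B_r$ is centered Gaussian with covariance $\delta I$. Take these vectors as the increments of a process $\tilde B$, and interpolate by independent Brownian bridges. Then $\tilde B$ is a Brownian motion on $J$ for the filtration which equals $\sF_{t_j}\vee\sigma(W,\tilde B_{[s,r]})$ at $r\in[t_j,t_{j+1})$. Let
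$$
\dif\xi_r=\bar b(\xi_r,\bar\mu_r)\dif r+\bar\sigma(\xi_r,\bar\mu_r)\dif\tilde B_r,\qquad\xi_s=X_s .
$$
This process has the required conditional law. We compare both $X$ and $\xi$ with
$$
\tilde X_k:=X_s+\sum_{j<k}\big(\bar b(\kappa_j)\delta+\bar\sigma(\kappa_j)(\tilde B_{t_{j+1}}-\tilde B_{t_j})\big).
$$
By \eqref{freeze}, \eqref{erg}, the Lipschitz bounds and It\^o's isometry,
\begin{align*}
\E|X_{t_k}-\tilde X_k|^2&\le C\delta+C\int_s^{t_k}\omega(u)\dif u+o(1),\\
\E|\xi_{t_k}-\tilde X_k|^2&\le C\delta+C\delta\sum_{j<k}\E|X_{t_j}-\xi_{t_j}|^2 .
\end{align*}
The discrete Gronwall inequality and the increment bounds yield
\begin{equation}\label{gron}
\E|X_r-\xi_r|^2\le C\delta+C\int_s^r\omega(u)\dif u+o(1),\qquad r\in J .
\end{equation}

{\bf Step 3.} We prove Theorem \ref{thA}.

Take $s=0$ and $\mathcal Q=\{\bar\mu_r,r\le\tau\}$. Then $\xi_r$ has law $\bar\mu_r$ and is independent of $\theta$. So $\omega(r)$ is bounded by the right side of \eqref{gron}. Apply Gronwall's inequality, and let $\e\to0$ and then $\delta\to0$. We get $\omega(\tau)\to0$ for every $\tau$.

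By stationarity, $D_\e(\nu):=(\E\,\mW(\sL(X^*_t|\theta),\nu)^2)^{1/2}$ does not depend on $t$. By \eqref{stat} and the convergence just proved, $\limsup_{\e\to0}D_\e(\bar\mu_t)\le Ce^{-\gamma t/2}$. Hence $\bar\mu_t$ is Cauchy. Its limit satisfies $\mW(\bar\mu_t,\bar\mu_\infty)\le Ce^{-\gamma t/2}$ and $D_\e(\bar\mu_\infty)\to0$. Therefore
$$
\big(\E\,\mW(\sL(X_t|\theta),\bar\mu_t)^2\big)^{1/2}\le Ce^{-\gamma t/2}+D_\e(\bar\mu_\infty).
$$
Together with $\omega(\tau)\to0$, this proves the theorem.

{\bf Step 4.} We finish the proof of the proposition.

We may now take $\mathcal Q=\{\bar\mu_r,0\le r\le\infty\}$ and $\omega=o(1)$ in Steps 1 and 2. By \eqref{freeze} and \eqref{gron},
$$
\big[H-\hat h(\xi,\bar\mu,\theta^\e)\big]_{\sF_s,J}\le C\sqrt\delta+o(1)+\frac\tau\delta\sum_{\kappa\in\Gamma_\delta}\big[(h^\circ-\hat h)(\kappa,\vartheta)\big]_{\sF_s,J}.
$$
Fix $\kappa$. Let $\varphi_q$ be the conditional expectation of $\varphi:=(h^\circ-\hat h)(\kappa,\cdot)$ given $e$ and $w_{[-q,0]}$. Then $\varphi_q\to\varphi$ in $L^1$ as $q\to\infty$. Given $\sF_s\vee\sigma(U)$, the variables $\varphi_q(\vartheta_r)$ with $r\ge s+q\e$ are centered, and two of them are independent if their times differ by more than $q\e$. Hence $[\varphi_q(\vartheta)]_{\sF_s,J}\le C(q\e+\sqrt{q\e})$, and the sum over $\kappa$ is $o(1)$. It remains to let $\delta$ tend to zero slowly enough with $\e$.
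\end{proof}

\subsection{Some estimates for the average equation \eqref{av}}

\begin{lemma}\label{avest}
Let $\bar{\mathcal L}_r$ be the generator of the diffusion $\bar P$ at time $r$.

(i) For $p\in\mathbb N$, the function $v_p=(1+|x|^2)^p$ satisfies $\bar{\mathcal L}_rv_p\le-\frac12p\beta_1v_p+C_p$.

(ii) The transition from time $r$ to time $r+1$ has a density $p_r(x,y)$, and $\sup_{r\ge0}|\log p_r(x,y)|$ is locally bounded in $(x,y)$.

(iii) For every nonconstant $\phi\in\BL$, $\inf_{t\ge1}\Var_{\bar\mu_t}(\phi)>0$.
\end{lemma}

\begin{proof}
Integrate $(\mathbf H_3)$ with $\mu=\mu'$, $z=\zeta(x,\mu,\cdot)$ and $z'=\zeta(x',\mu,\cdot)$. By stationarity and It\^o's formula, $2\langle\Delta z,\Delta b_2\rangle+\|\Delta\sigma_2\|^2$ has mean zero. Thus
$$
2\langle x-x',\bar b(x,\mu)-\bar b(x',\mu)\rangle\le-\beta_1|x-x'|^2 .
$$
Since $\bar\sigma$ and $\|\bar\mu_r\|$ are bounded, (i) follows.

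By \cite[Theorem 1.2]{MPZ}, a diffusion with a Lipschitz drift which is bounded at the origin, and a bounded, uniformly elliptic, H\"older diffusion coefficient, has a transition density with two-sided Gaussian bounds around a flow of the drift. The constants depend only on these data and on the elapsed time. This gives (ii). By (ii) and tightness, the densities of $\bar\mu_t$, $t\ge1$, are uniformly bounded below on each ball, which gives (iii).
\end{proof}

\section{Proofs of Theorems \ref{thK}, \ref{thP} and \ref{thR}}\label{pf2}

We first bound the filtering error by the seminorms of finitely many functions of $\theta^\e$ (Subsections \ref{s51} and \ref{s52}). We then estimate these seminorms by entropy (Subsection \ref{s53}), prove a converse (Subsection \ref{s54}), and show that the observer learns the Pinsker factor (Subsection \ref{s55}).

In this section $\sA$ is either the trivial $\sigma$-field or $\Pi$, and $h^\sA$ is $\bar h$ or $h^\Pi$ accordingly. Put
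\begin{gather*}
\sG_t:=\sY_t\vee\sA,\qquad\pi^\sA_t:=\sL(X_t|\sG_t),\qquad[f]_{s,\tau}:=[f(\theta^\e)]_{\sG_s,[s,s+\tau]},\\
g^\sA(r,x):=h^\sA(x,\bar\mu_r,\theta^\e_r),\qquad\bar\pi^\sA_t:=\Phi^{g^\sA}_{0,t}(\delta_{x_0}).
\end{gather*}
The whole field $g^\sA$ is $\sA$-measurable, because $\sA$ is invariant.

\subsection{Some preliminary estimates for the reduced filters}\label{s51}

\begin{lemma}\label{stab}
For each $R$ there are numbers $\chi_R(\tau)$, tending to zero as $\tau\to\infty$ in $\mathbb N$, with the following property. Let $s\ge0$, let $g$ be deterministic with $|g|\le K$, and let $\|\nu\|,\|\nu'\|\le R$ and $|\phi|\le1$. Suppose the data in \eqref{Phi} are $V+\int g(r,\xi_r)\dif r$, where $\xi$ has law $\bar P_{s,\nu}$ and is independent of $V$. Then
$$
\E\big|\Phi^g_{s,s+\tau}(\nu)(\phi)-\Phi^g_{s,s+\tau}(\nu')(\phi)\big|\le\chi_R(\tau).
$$
\end{lemma}

The proof is in the Appendix. Uniformity in $g$ is needed because $g^\Pi$ oscillates on the scale $\e$.

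\begin{lemma}\label{filmom}
There is $C_0$ such that $\E\|\pi^\sA_t\|^2\le C_0$ and $\E\|\bar\pi^\sA_t\|^2\le C_0$ for all $t$ and $\e$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{mom}. Write $\bar\pi=\bar\pi^\sA$ and $g_t=g^\sA(t,\cdot)$. Given $\theta$, the law of $Y$ is locally equivalent to Wiener measure. So $\bar\pi$ satisfies the Kushner-Stratonovich equation \cite{BC}:
$$
\dif\bar\pi_t(v_p)=\bar\pi_t(\bar{\mathcal L}_tv_p)\dif t+\big\langle\bar\pi_t(v_pg_t)-\bar\pi_t(v_p)\bar\pi_t(g_t),\,\dif V_t+(H_t-\bar\pi_t(g_t))\dif t\big\rangle .
$$
By Lemma \ref{avest}(i), the drift is at most $(4K^2-\frac12p\beta_1)\bar\pi_t(v_p)+C_p$. Choose $p$ so that the coefficient is at most $-1$. Localization and Fatou's lemma, applied to $e^t\bar\pi_t(v_p)$, give $\E\bar\pi_t(v_p)\le v_p(x_0)+C_p$.
\end{proof}

\subsection{Comparison of the filters on a window}\label{s52}

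Call a pair $(g,\nu)$, consisting of a random field and a random probability measure, \emph{admissible at time $s$} if:
\begin{itemize}
\item both are $\sG_s$-measurable;
\item $|g|\le K$, and the Lipschitz constant of $g$ in $x$ is at most that of $\hat h$;
\item $\E\|\nu\|^2\le C_0$, and $\nu=\delta_{x_0}$ if $s=0$.
\end{itemize}

\begin{proposition}\label{window}
Let $\phi\in\BL$ and $\eta>0$. There are $\tau\in\mathbb N$, constants $\e_0,C>0$, a finite set $\mathcal X\subset\R^n$ and a finite set $\mathcal D$ of bounded functions $f$ with $\E_\fm[f|\sA]=0$, such that the following holds. If $\e\le\e_0$, $t\ge0$, $s=(t-\tau)^+$, and $(g,\nu)$ is admissible at time $s$, then
\begin{multline*}
\E\big|\pi^\sA_t(\phi)-\Phi^g_{s,t}(\nu)(\phi)\big|\\
\le\eta+C\sum_{f\in\mathcal D}[f]_{s,\tau}+C\sum_{x\in\mathcal X}\int_s^{s+\tau}\E|g(r,x)-g^\sA(r,x)|\dif r .
\end{multline*}
In particular, taking $(g,\nu)=(g^\sA,\bar\pi^\sA_s)$,
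\begin{equation}\label{key}
\E\big|\pi^\sA_t(\phi)-\bar\pi^\sA_t(\phi)\big|\le\eta+C\sum_{f\in\mathcal D}[f]_{s,\tau}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $R$ and then $\tau$ such that $4C_0/R^2+\chi_R(\tau)\le\eta/2$. Let $J=[s,s+\tau]$, take $\xi$ from Proposition \ref{coup}, and put $\tilde H_r:=g(r,\xi_r)$. Write $\Lambda=\Lambda_{s,t}$.

Define $\Q$ by $\dif\Q=\Lambda(H)^{-1}\dif\mathbb P$. Under $\Q$, the increments $Y_{[s,t]}$ are Brownian and independent of $\sG_s\vee\sigma(X,H,\xi)$, and $\Q=\mathbb P$ on the latter $\sigma$-field. For $\psi\in\{1,\phi\}$ set
$$
\rho(\psi):=\E^\Q[\psi(X_t)\Lambda(H)|\sG_t],\qquad\tilde\rho(\psi):=\E^\Q[\psi(\xi_t)\Lambda(\tilde H)|\sG_t],
$$
and let $\Xi:=\max_\psi\E^\Q|\rho(\psi)-\tilde\rho(\psi)|$. The conditional law of $\xi$ given $\sG_s$ is $\bar P_{s,\pi^\sA_s}$. Hence
$$
\pi^\sA_t(\phi)=\frac{\rho(\phi)}{\rho(1)},\qquad\Phi^g_{s,t}(\pi^\sA_s)(\phi)=\frac{\tilde\rho(\phi)}{\tilde\rho(1)} .
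$$

{\bf Step 1.} We show that the left side of the asserted inequality is at most $\eta/2+4\Xi$.

Since $\rho(1)$ is the density of $\mathbb P$ with respect to $\Q$ on $\sG_t$,
$$
\E\Big|\frac{\rho(\phi)}{\rho(1)}-\frac{\tilde\rho(\phi)}{\tilde\rho(1)}\Big|
=\E^\Q\Big|\rho(\phi)-\rho(1)\frac{\tilde\rho(\phi)}{\tilde\rho(1)}\Big|\le2\Xi .
$$
If $s=0$, then $\nu=\pi^\sA_0$ and we are done. Otherwise $t=s+\tau$. Let $\Psi:=|\Phi^g_{s,t}(\pi^\sA_s)(\phi)-\Phi^g_{s,t}(\nu)(\phi)|\le2$. Then $\E\Psi\le\E^\Q[\tilde\rho(1)\Psi]+2\Xi$. Given $\sG_s$, the variable $\tilde\rho(1)$ is the density of the data in Lemma \ref{stab} with initial law $\pi^\sA_s$. That lemma and Chebyshev's inequality give $\E^\Q[\tilde\rho(1)\Psi]\le\chi_R(\tau)+4C_0/R^2\le\eta/2$.

{\bf Step 2.} We bound $\Xi$ by a second moment computation.

By Proposition \ref{coup} and $\E^\Q\Lambda(H)^2\le e^{K^2\tau}$, replacing $\psi(X_t)$ by $F:=\psi(\xi_t)$ in $\rho(\psi)$ costs $o(1)$. Let $(F',H',\tilde H')$ be a conditionally independent copy of $(F,H,\tilde H)$ given $\sG_s$, realized as a $\sG_s\vee\sigma(U)$-measurable variable. Write $(G,G')=\int_s^t\langle G_r,G'_r\rangle\dif r$. For fixed paths $G,G'$, the product $\Lambda(G)\Lambda(G')$ has $\Q$-mean $e^{(G,G')}$. Therefore
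\begin{align*}
&\E^\Q\Big|\E^\Q\big[F(\Lambda(H)-\Lambda(\tilde H))\big|\sG_t\big]\Big|^2\\
&\qquad=\E\Big[FF'\big(e^{(H,H')}-e^{(\tilde H,H')}-e^{(H,\tilde H')}+e^{(\tilde H,\tilde H')}\big)\Big]\\
&\qquad\le e^{K^2\tau}\big(\E|(H-\tilde H,H')|+\E|(H-\tilde H,\tilde H')|\big)\\
&\qquad\le2Ke^{K^2\tau}[H-\tilde H]_{\sG_s,J}.
\end{align*}
By Young's inequality there is $C'$, depending on $\eta$ and $\tau$, such that for small $\e$
\begin{equation}\label{Xi}
4\Xi\le\eta/4+C'[H-\tilde H]_{\sG_s,J}.
\end{equation}

{\bf Step 3.} We reduce to finitely many functions.

By Proposition \ref{coup}, we may replace $H$ by $\hat h(\xi,\bar\mu,\theta^\e)$ in \eqref{Xi} at a cost $o(1)$. For a fixed mesh $\delta$ define $\kappa_j=(y_j,\nu_j)\in\Gamma_\delta$ as in Section \ref{pf1}. On $[t_j,t_{j+1}]$ we have $\E|\xi_r-y_j|+\mW(\bar\mu_r,\nu_j)\le C\sqrt\delta+o(1)$. Up to an error of this mean size, $\hat h(\xi_r,\bar\mu_r,\theta^\e_r)-\tilde H_r$ equals
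$$
(\hat h-h^\sA)(\kappa_j,\theta^\e_r)+g^\sA(r,y_j)-g(r,y_j).
$$
Let $\mathcal X$ be the set of first coordinates of $\Gamma_\delta$. Let $\mathcal D$ consist of the components of $(\hat h-h^\sA)(\kappa,\cdot)$ for $\kappa\in\Gamma_\delta$. Summing over the blocks and over the possible values of $\kappa_j$, we obtain
$$
[H-\tilde H]_{\sG_s,J}\le C\tau\sqrt\delta+o(1)+C_{\delta,\tau}\sum_{f\in\mathcal D}[f]_{s,\tau}+\sum_{x\in\mathcal X}\int_J\E|g(r,x)-g^\sA(r,x)|\dif r .
$$
Choose $\delta$ and then $\e_0$ so that the first two terms add up to at most $\eta/(4C')$.
\end{proof}

\subsection{The entropy estimate}\label{s53}

\begin{proposition}\label{entropy}
Let $\sA=\Pi$. If $f$ is bounded and $\E_\fm[f|\Pi]=0$, then for every $\tau$,
$$
\lim_{\e\to0}\sup_{s\ge0}\,[f]_{s,\tau}=0 .
$$
\end{proposition}

\begin{proof}
Since $[f]_{s,\tau}\le\tau\|f\|_1$, we may assume that $f=\alpha-\E_\fm[\alpha|\Pi]$, where $\alpha$ is real and takes finitely many values. Fix $q\in\mathbb N$ and $u\in\R$, and put
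$$
\delta:=q\e,\qquad\alpha_j:=\alpha(\theta^\e_{u+j\delta}),\qquad f_j:=f(\theta^\e_{u+j\delta}),\qquad\sM:=\sigma(Y^*_\R)\vee\Pi .
$$
We write $\alpha_i^k=(\alpha_i,\dots,\alpha_k)$ and $\alpha_{<j}=(\alpha_i)_{i<j}$.

{\bf Step 1.} We show that the stationary observation removes little entropy:
\begin{equation}\label{loss}
\Ent(\alpha_0|\alpha_{<0},\sM)\ge\ent(S_q,\alpha)-K^2\delta/2 .
\end{equation}

Let $\alpha'$ be a $\Pi$-measurable function with finitely many values. Let $O_j$ consist of $\alpha'(\theta^\e_{u+j\delta})$ and the increments of $Y^*$ on $[u+j\delta,u+(j+1)\delta]$. The sequence $(\alpha_j,O_j)_{j\in\mathbb Z}$ is stationary. By \eqref{CM} and $\ent(S_q,\alpha')=0$,
$$
\mathsf I(\alpha_1^k;O_1^k)\le kK^2\delta/2+o(k),\qquad k\to\infty .
$$
For fixed $i$, the chain rule and stationarity give
$$
\Ent(\alpha_1^k|O_1^k)=\sum_{j=1}^k\Ent(\alpha_j|\alpha_1^{j-1},O_1^k)\le2i\Ent(\alpha)+k\Ent(\alpha_0|\alpha_{-i}^{-1},O_{-i}^i).
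$$
The two left sides add up to $\Ent(\alpha_1^k)$. Divide by $k$ and let $k\to\infty$. Then let $i\to\infty$, and finally let $\sigma(\alpha')$ increase to $\Pi$. This proves \eqref{loss}.

{\bf Step 2.} We estimate the seminorm relative to $\sM$.

Put $c_q:=\Ent(\alpha|\Pi)-\ent(S_q,\alpha)$, which tends to zero by \eqref{RS}. By \eqref{loss} and the invariance of $\Pi$,
$$
\mathsf I\big(\alpha_j;(\alpha_{<j},\sM)\big|\Pi\big)\le c_q+K^2\delta/2 .
$$
Pinsker's inequality gives
\begin{equation}\label{pred}
\E\big|\E[f_j|\alpha_{<j},\sM]\big|\le C\sqrt{c_q+\delta}.
\end{equation}
Let $a$ be $\sM\vee\sigma(U)$-measurable, with $|a|\le1$ and $a=0$ outside $J=[s,s+\tau]$. Then
$$
\int_Jf(\theta^\e_r)a_r\dif r=\int_s^{s+\delta}\sum_{j\ge0}f_j\,a_{u+j\delta}\,\dif u,
$$
and the sum has at most $\tau/\delta+1$ terms. For fixed $u$, the variables $(f_j-\E[f_j|\alpha_{<j},\sM])a_{u+j\delta}$ are bounded martingale differences. Together with \eqref{pred}, this gives
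$$
[f(\theta^\e)]_{\sM,J}\le C\sqrt{\delta(\tau+\delta)}+C(\tau+\delta)\sqrt{c_q+\delta}.
$$
Let $\e\to0$ and then $q\to\infty$. We see that $[f(\theta^\e)]_{\sM,J}\to0$ uniformly in $s$.

{\bf Step 3.} We return to the actual observation.

A test process in the definition of $[f]_{s,\tau}$ has the form $a_r=A(r,\theta,Y_{[0,s]},U)$, where $A$ is $\Pi$-measurable in $\theta$. Replacing $Y$ by $Y^*$ turns it into a test process for $\sM$. By \eqref{CM} and \eqref{stat}, the relative entropy of $\sL(\theta,Y_{[0,s]},U)$ with respect to $\sL(\theta,Y^*_{[0,s]},U)$ is bounded uniformly in $s$ and $\e$. Apply \eqref{DV2} to $|\int_Jf(\theta^\e_r)a_r\dif r|/(\tau\|f\|_\infty)$. We get
$$
[f]_{s,\tau}\le\lambda^{-1}\big(C\tau+e^\lambda[f(\theta^\e)]_{\sM,J}\big).
$$
Let $\e\to0$ and then $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thP}(i) and Theorem \ref{thK}(i)]
The first assertion of Theorem \ref{thP}(i) follows from \eqref{key} and Proposition \ref{entropy}. If $h^\Pi=\bar h$, then $\bar\pi^{\e,\Pi}_t=\bar\pi^\e_t$ is $\sY_t$-measurable, and conditioning on $\sY_t$ gives \eqref{unif}. For a Kolmogorov flow, every sensor satisfies $h^\Pi=\bar h$.
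\end{proof}

\subsection{A lower bound for the error}\label{s54}

\begin{proposition}\label{lower}
Let $f$ have mean zero and $|f|\le1$, let $\eta,C_1>0$, and let $\phi\in\BL$ be nonconstant. Consider the sensor
$$
h(x,e)=\big(k_0f(e),\ \phi(x)f(e)\big),\qquad k_0^2=4C_1/\eta .
$$
There are $c_0,\e_0,T_0>0$ such that if $\e\le\e_0$, $T\ge T_0$ and $\mathsf R_f(T/\e,\eta)<C_1T$, then
$$
\frac1T\int_0^T\mathcal E^\e_t(\phi)\dif t\ge c_0 .
$$
\end{proposition}

\begin{proof}
Here $\bar h=0$, so $\bar\pi^\e_t=\bar\mu_t$. Write $Y=(Y^1,Y^2)$.

{\bf Step 1.} We show that $Y^1$ partly reveals $f(\theta^\e)$.

Take $N$ as in the definition of $\mathsf R_f(T/\e,\eta)$, with $\mathsf I(\theta;N)\le C_1T$ and $(\theta,N)$ independent of $B,W,V$. Put
$$
A_r:=\E[f(\theta^\e_r)|Y^1_{[0,r]}],\qquad A^N_r:=\E[f(\theta^\e_r)|Y^1_{[0,r]},N].
$$
The density of $Y^1$ with respect to Wiener measure is the stochastic exponential of $k_0\int A\,\dif Y^1$. The same holds given $N$, with $A^N$ in place of $A$ (see \cite{Du} and \cite[Chapter 7]{LS}). Taking expectations of logarithms, and using that $N$ and $Y^1$ are independent given $\theta$, we obtain
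$$
\frac{k_0^2}2\int_0^T\E\big((A^N_r)^2-A_r^2\big)\dif r=\mathsf I(N;Y^1_{[0,T]})\le\mathsf I(N;\theta)\le C_1T .
$$
By Jensen's inequality, $\int_0^T\E(A^N_r)^2\dif r\ge\eta T$. Hence
\begin{equation}\label{A2}
\int_0^T\E A_r^2\dif r\ge\eta T/2 .
\end{equation}

{\bf Step 2.} We use $A$ to read $\phi(X)$ from $Y^2$.

For $0<\delta<1\le t$ put
$$
Q_t:=\int_{t-\delta}^tA_r\dif Y^2_r,\qquad G_t:=\phi(X_t)-\bar\mu_t(\phi).
$$
Since $V^2$ is independent of $(X,\theta,A)$, Lemma \ref{mom} gives
$$
\E[G_tQ_t]\ge\E\Big[G_t\phi(X_t)\int_{t-\delta}^tA_rf(\theta^\e_r)\dif r\Big]-C\delta^{3/2}.
$$
Given $\theta$, the variable $X_t$ is independent of $A$. By Theorem \ref{thA}, $\E[G_t\phi(X_t)|\theta]-\Var_{\bar\mu_t}(\phi)\to0$ in $L^1$, uniformly in $t$. Also $\E[A_rf(\theta^\e_r)]=\E A_r^2$. Let $v>0$ be the infimum in Lemma \ref{avest}(iii). By \eqref{A2},
$$
\frac1T\int_1^T\E[G_tQ_t]\dif t\ge v\delta\Big(\frac\eta2-\frac2T\Big)-C\delta^{3/2}-o(1).
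$$
For a suitable small $\delta$, large $T_0$ and small $\e_0$, the right side is at least $v\delta\eta/4$. On the other hand, $Q_t$ is $\sY_t$-measurable and $\E Q_t^2\le4$. Thus
$$
\E[G_tQ_t]=\E\big[(\pi^\e_t(\phi)-\bar\pi^\e_t(\phi))Q_t\big]\le C\,\mathcal E^\e_t(\phi)^{1/2}.
$$
Jensen's inequality in $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thK}(ii)]
Take $\Theta_0\in\Pi$ with $0<\fm(\Theta_0)<1$. Put $f=1_{\Theta_0}-\fm(\Theta_0)$ and $\eta=\|f\|_2^2/2$. A measurable flow acts continuously on $L^2$, so there is $q\in\mathbb N$ with $\|f\circ S_u-f\|_2^2\le\eta$ for $0\le u\le1/q$. Then $N=(f(S_{j/q}\theta))_{0\le j\le qL}$ is allowed in the definition of $\mathsf R_f(L,\eta)$. The function $(f\circ S_{j/q})_{0\le j<q}$ is $\Pi$-measurable, so $\Ent(N)=o(L)$. Hence, for every fixed $\e$, we have $\mathsf R_f(T/\e,\eta)<T$ for all large $T$. Now apply Proposition \ref{lower} with $C_1=1$.
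\end{proof}

\begin{remark}
If $\|f-f'\|_2\le\sqrt\eta/2$, then $\mathsf R_{f'}(L,\eta/4)\le\mathsf R_f(L,\eta)$. So when $\Theta$ is a compact manifold, the sensor in Theorem \ref{thK}(ii) can be chosen smooth.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thR}]
If (b) fails, there are $f,\eta,C_1$ with $\mathsf R_f(T_\e/\e,\eta)<C_1T_\e$ along a sequence $\e\to0$. By scaling we may take $|f|\le1$. Then Proposition \ref{lower} contradicts (a).

Assume (b) and write $T=T_\e$. We use \eqref{key} with $\sA$ trivial. Fix $f\in\mathcal D$, $\eta'>0$ and $u\in[0,\tau)$. Consider the intervals $J_j=[u+j\tau,u+(j+1)\tau]$ contained in $[0,T]$. For each $j$ take a test process $a^j$ from the definition of $[f]_{u+j\tau,\tau}$, and let $\varsigma_j\in\{-1,1\}$ be the sign of $\int_{J_j}f(\theta^\e_r)a^j_r\dif r$. Put $N=(Y_{[0,T]},U,(\varsigma_j)_j)$. By \eqref{CM},
$$
\mathsf I(\theta;N)\le(K^2/2+\log2)T .
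$$
For small $\e$ this is less than $\mathsf R_f(T/\e,\eta')$. The processes $\varsigma_ja^j$ are functions of $N$, so
$$
\sum_j\E\Big|\int_{J_j}f(\theta^\e_r)a^j_r\dif r\Big|\le\int_0^T\E\big|\E[f(\theta^\e_r)|N]\big|\dif r\le T\sqrt{\eta'} .
$$
Thus $\sum_j[f]_{u+j\tau,\tau}=o(T)$ uniformly in $u$. Sum \eqref{key} over the times $t=u+(j+1)\tau$ and integrate in $u$. This gives $\int_\tau^T\mathcal E^\e_t(\phi)\dif t\le\eta T+o(T)$. Since $T\to\infty$ and $\eta$ is arbitrary, (a) follows.
\end{proof}

\subsection{Learning the Pinsker factor}\label{s55}

\begin{proof}[Proof of Theorem \ref{thP}(ii)]
Define $M^\e$ by $M^\e(\theta)=\E[H^*_0|\Pi]$, and put $\sI^\e:=\sigma(M^\e\circ S_u,\,u\in\R)$. By stationarity, $\E[H^*_r|\Pi]=M^\e(\theta^\e_r)$ for all $r$.

{\bf Step 1.} We prove that $\|M^\e-M\|_1\to0$.

Apply Proposition \ref{coup} with $s=0$ and with $\Pi$-measurable test processes. Since $\xi_r$ has law $\bar\mu_r$ and is independent of $\theta$,
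$$
\lim_{\e\to0}\int_{\tau-1}^\tau\E\Big|\E[H_r|\Pi]-\int h^\Pi(x,\bar\mu_r,\theta^\e_r)\,\bar\mu_r(\dif x)\Big|\dif r=0 .
$$
Replacing $H$ by $H^*$ and $\bar\mu_r$ by $\bar\mu_\infty$ costs at most $Ce^{-\gamma\tau/2}$, and turns the integral into $\|M^\e-M\|_1$. Let $\tau\to\infty$.

{\bf Step 2.} We prove that $\sI^\e\subset\sigma(Y^*_{(-\infty,0]})$.

Let $\Sigma$ shift $(\theta,B,W,V)$ by the time $\e$. It is the product of $S_1$ and a Bernoulli shift, so $\Pi(\Sigma)=\Pi$. Let $\alpha$ be a function of $Y^*_b-Y^*_a$ with finitely many values. By \eqref{RS}, $\E[\alpha|\Pi]$ is measurable with respect to $\Tail(\alpha)\subset\sigma(Y^*_{(-\infty,0]})$. By approximation,
$$
\E[Y^*_b-Y^*_a|\Pi]=\int_a^bM^\e(\theta^\e_r)\dif r
$$
is a function of $Y^*_{(-\infty,0]}$ for all $a<b$. Differentiating in $L^2$ proves the inclusion.

{\bf Step 3.} Let $F$ be bounded and $\sI$-measurable. We prove that for every $u\in\R$,
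\begin{equation}\label{learn}
\limsup_{s\to\infty}\E\big|F(\theta^\e_{s+u})-\E[F(\theta^\e_{s+u})|\sY_s]\big|^2\le\|F-\E_\fm[F|\sI^\e]\|_2^2,
\end{equation}
and that the right side tends to zero with $\e$.

By Step 2, $\E_\fm[F|\sI^\e](\theta^\e_u)$ is an $L^2$-limit of bounded functions of $Y^*_{[-a,0]}$ with $a<\infty$. By stationarity the same approximations work after a shift by $s$. By \eqref{CM} and \eqref{stat}, the total variation distance between $\sL(\theta,Y_{[s-a,s]})$ and $\sL(\theta,Y^*_{[s-a,s]})$ tends to zero as $s\to\infty$. This proves \eqref{learn}. Next, $F$ is an $L^2$-limit of bounded Lipschitz functions of finitely many $M\circ S_v$. So the right side of \eqref{learn} tends to zero by Step 1.

{\bf Step 4.} Apply Proposition \ref{window} with $\sA=\Pi$ and
$$
\nu=\delta_{x_0},\qquad g(r,x)=\E[h^\Pi(x,\bar\mu_\infty,\theta^\e_r)|\sY_s].
$$
Since $h$ is identifying, Step 3 applies to $F=h^\Pi(x,\bar\mu_\infty,\cdot)$ for each $x\in\mathcal X$. Using also Fatou's lemma, $\bar\mu_r\to\bar\mu_\infty$ and Proposition \ref{entropy}, we get
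$$
\limsup_{\e\to0}\limsup_{t\to\infty}\E\big|\pi^\Pi_t(\phi)-\Phi^g_{t-\tau,t}(\delta_{x_0})(\phi)\big|\le\eta .
$$
The second term inside the absolute value is $\sY_t$-measurable, and $\pi^\e_t(\phi)=\E[\pi^\Pi_t(\phi)|\sY_t]$. So the same double limit of $\E|\pi^\Pi_t(\phi)-\pi^\e_t(\phi)|$ is at most $2\eta$. Let $\eta\to0$ and use Theorem \ref{thP}(i).
\end{proof}

\section{Examples}\label{exs}

\begin{example}[A fast equation depending on its own law]\label{exMV}
Let $S$ be the flow of a Lipschitz vector field $F$ on $\R^m$. Let $\fm$ be an ergodic invariant measure carried by a compact invariant set $\Theta$. Consider
$$
\left\{\begin{aligned}
\dif X_t&=\big(-aX_t+\psi(X_t,\sL(X_t|\theta),\tilde Z_t)\big)\dif t+\dif B_t,\\
\dif\tilde Z_t&=\tfrac1\e\big(F(\bar z_t)+\bar z_t-\tilde Z_t\big)\dif t+\tfrac1{\sqrt\e}\dif W_t,\qquad\bar z_t=\E[\tilde Z_t|\theta],
\end{aligned}\right.
$$
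with $X_0=x_0$ and $\tilde Z_0=\theta$. This describes a population whose fast variables interact through their mean, and whose initial law is unknown to the observer. The solution has $\bar z_t=\theta^\e_t$, and $Z=\tilde Z-\bar z$ is an Ornstein-Uhlenbeck process. So the system has the form \eqref{sys}. If $\psi$ is Lipschitz and $a$ is large, then $(\mathbf H_1)$--$(\mathbf H_3)$ hold. Although each particle is driven by nondegenerate noise, Theorem \ref{thK} shows that \eqref{unif} holds for all sensors exactly when the motion of the mean is a Kolmogorov flow.
\end{example}

In the next two examples we use the following observation. Let $|f|\le1$, let $N$ be allowed in the definition of $\mathsf R_f(L,\eta)$, and put $a_u=\E[f(S_u\theta)|N]$. If $f'$ is bounded, has mean zero and satisfies $\|f-f'\|_1\le\eta/2$, then
\begin{equation}\label{corr}
G:=\frac1L\int_0^Lf'(S_u\theta)a_u\dif u\qquad\text{satisfies}\qquad\E G\ge\eta/2 .
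\end{equation}
We write $\E_0$ for the expectation under $\sL(\theta)\otimes\sL(N)$.

\begin{example}[Geodesic and horocycle flows]
Let $\Theta$ be the unit tangent bundle of a compact hyperbolic surface, with its normalized Liouville measure. The geodesic flow is Bernoulli \cite{OW}, hence Kolmogorov, and \eqref{unif} holds for every sensor.

Now let $S$ be the horocycle flow. By \cite{Ra}, there is $b\in(0,1)$ such that smooth functions with mean zero have correlations $O(|u|^{-b})$. For a smooth $f'$ in \eqref{corr} this gives $\E_0|G|\le CL^{-b/2}$. Apply \eqref{DV2} to $|G|/\|f'\|_\infty$ with $\lambda=\frac b2\log L$. For all $f$ and $\eta$ we obtain $\mathsf R_f(L,\eta)\ge C^{-1}\log L$ for large $L$.

Conversely, $S_u$ has Lipschitz constant $O(1+u^2)$. Let $f\ne0$ be smooth with mean zero, and let $N$ be a nearest point to $\theta$ in a minimal net of mesh $\delta L^{-2}$. For small $\delta$ this gives $\mathsf R_f(L,\|f\|_2^2/2)\le6\log L+C$.

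Therefore statement (a) of Theorem \ref{thR} holds if and only if
$$
T_\e=o\big(\log(1/\e)\big).
$$
Both flows are classically known to have countable Lebesgue spectrum. So no spectral condition on the fast flow can characterize \eqref{unif}.
\end{example}

\begin{example}[Gaussian flows]
Let $0<d<1$. Let $\varrho$ be a probability measure on $[0,1]$ such that $\varrho(I)\le C|I|^d$ for all intervals $I$, and whose support can be covered by $Cr^{-d}$ intervals of length $r$ for each $r\le1$. A self-similar Cantor measure of dimension $d$ has these properties. Let $\theta$ be the centered stationary Gaussian process with covariance $\int\cos(\lambda u)\varrho(\dif\lambda)$, and let $S$ be the shift. It is ergodic because $\varrho$ has no atoms \cite{CFS}.

Let $\psi$ be supported in $[-2L,2L]$, with Fourier transform $\hat\psi$. On an interval $I$ of length $1/L$,
$$
\sup_I|\hat\psi|^2\le2L\int_I|\hat\psi|^2+\frac2L\int_I|\hat\psi'|^2 .
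$$
Summing over such intervals gives $\int|\hat\psi|^2\dif\varrho\le CL^{1-d}\int|\psi|^2$. So the covariance operator of $\theta$ on $L^2[-2L,2L]$ has norm at most $CL^{1-d}$. In \eqref{corr}, take for $f'$ a bounded Lipschitz function of finitely many values of the path. For fixed $a$ and large $L$, the functional $G$ is centered and $CL^{-1/2}$-Lipschitz on $L^2[-2L,2L]$. Gaussian concentration gives $\E_0e^{\lambda G}\le\exp(C\lambda^2L^{-d})$. By \eqref{DV}, with $\lambda$ a small multiple of $L^d$, we get $\mathsf R_f(L,\eta)\ge C^{-1}L^d$ for large $L$.

Conversely, write
$$
\theta(u)=\int\cos(\lambda u)\,\mathcal W_1(\dif\lambda)+\int\sin(\lambda u)\,\mathcal W_2(\dif\lambda),
$$
where $\mathcal W_1,\mathcal W_2$ are independent Gaussian white noises with intensity $\varrho$. Cut $[0,1]$ into intervals $I$ of length $\delta/L$. At most $C(L/\delta)^d$ of them have positive mass. Let $N$ list the corresponding variables $\varrho(I)^{-1/2}\mathcal W_i(I)$, rounded to the nearest multiple of $\delta$. Then $\Ent(N)\le C_\delta L^d$. The rounding errors are independent and centered, so $N$ determines each $\theta(u)$, $0\le u\le L$, with mean square error at most $C\delta^2$. For $f=\sin\theta(0)$ and small $\delta$, this gives $\mathsf R_f(L,\|f\|_2^2/2)\le CL^d$.

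Therefore statement (a) of Theorem \ref{thR} holds if and only if
$$
T_\e=o\big(\e^{-d/(1-d)}\big).
$$
Every positive exponent occurs as $d$ ranges over $(0,1)$.
\end{example}

\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma \ref{stab}]
Call a quantity \emph{small} if it tends to zero as $\tau\to\infty$, uniformly in $s,g,\phi,\nu,\nu'$. Let $\mathbf P$ describe the following model. A fair coin $\iota$ selects the initial law $\nu$ or $\nu'$, the signal $\xi$ follows $\bar P$, and $O$ is the resulting observation on $[s,s+\tau]$. Put $\xi^k:=\xi_{s+k}$. By Lemma \ref{avest}(i), the second moments of $\xi^k$ are bounded in terms of $R$.

{\bf Step 1.} We cut the model between the times $s+k$ and $s+k+1$, where $0\le k<\tau$.

Let $\mathbf P_k$ be the law of $(\xi^k,\xi^{k+1},O)$ under which the following three groups are independent:
\begin{itemize}
\item $(\xi^k,O_{[s,s+k]})$, with its law under $\mathbf P$;
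\item $O_{[s+k,s+k+1]}$, with Wiener measure;
\item $(\xi^{k+1},O_{[s+k+1,s+\tau]})$, generated by the model from a starting point $\xi^{k+1}$ with the standard Gaussian density $\varphi$.
\end{itemize}
The law of this triple under $\mathbf P$ has, with respect to $\mathbf P_k$, the density
$$
D_k=\frac{p_{s+k}(\xi^k,\xi^{k+1})}{\varphi(\xi^{k+1})}\,\ell_k .
$$
Here $\ell_k$ is the likelihood $\Lambda_{s+k,s+k+1}(g(\cdot,\xi_\cdot))$, averaged over the bridge from $\xi^k$ to $\xi^{k+1}$. By Jensen's inequality, $\ell_k^2$ and $\ell_k^{-1}$ have Wiener means at most $e^{K^2}$, for fixed endpoints. Hence $\ell_k$ and $\ell_k^{-1}$ have bounded means under both $\mathbf P$ and $\mathbf P_k$. Together with Lemma \ref{avest}(ii), this shows that $\log D_k$ is uniformly tight under both measures. For every event $A$ and $a>0$,
$$
\mathbf P(A)\le e^a\mathbf P_k(A)+\mathbf P(|\log D_k|>a),
$$
and the same holds with the measures exchanged. Thus a uniformly bounded function of the triple is small in $L^1(\mathbf P)$ if and only if it is small in $L^1(\mathbf P_k)$.

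{\bf Step 2.} We choose the place to cut.

Put $u_k:=\mathbf E[\phi(\xi^\tau)|O,\iota,\xi^0,\dots,\xi^k]$. By the Markov property, $u_k$ is a function of $(O,\xi^k)$. It is also a martingale bounded by $1$. So there is $k<\tau$ with $\mathbf E|u_{k+1}-u_k|^2\le1/\tau$. By Step 1, $\mathbf E_k|u_{k+1}-u_k|^2$ is small.

Under $\mathbf P_k$, the variables $\xi^k$ and $\xi^{k+1}$ are independent given $O$. So $v(O):=\mathbf E_k[u_k|O]$ satisfies
$$
\mathbf E_k|u_k-v(O)|^2\le\mathbf E_k|u_k-u_{k+1}|^2 .
$$
By Step 1 again, $\mathbf E|u_k-v(O)|$ is small. Condition on $(O,\iota)$, and write $\mathbf E^\nu,\mathbf E^{\nu'}$ for the expectations given the two values of the coin. We find that
\begin{equation}\label{two}
\mathbf E^\nu\big|\Phi^g_{s,s+\tau}(\nu)(\phi)-v(O)\big|\quad\text{and}\quad\mathbf E^{\nu'}\big|\Phi^g_{s,s+\tau}(\nu')(\phi)-v(O)\big|
\end{equation}
are small.

{\bf Step 3.} Apply Step 1 with $k=0$ to each initial law separately. The law of $O$ under $\mathbf P_0$ does not depend on the initial law. Hence the second quantity in \eqref{two} stays small when $\mathbf E^{\nu'}$ is replaced by $\mathbf E^\nu$. The triangle inequality completes the proof.
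\end{proof}

\end{document}
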